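# The critical tail exponent for Bayes minimax estimation under scale mixtures of multivariate normal distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the mean of a $p$-variate variance mixture of normals under quadratic loss, $p\ge3$. The priors are also variance mixtures, with a positive smooth mixing function that has monotone likelihood ratio as a scale family and tail exponent $\beta<p/2-1$. The harmonic prior corresponds to $\beta=0$. We ask when the generalized Bayes estimator is minimax for every sampling mixture with finite variance. This holds in every dimension if $\beta\ge0$. As $p\to\infty$, the boundary is located at
$$\beta=-\frac{1+o(1)}{\sqrt{2p\log p}} .$$
Above it, every prior in the class has the property. Below it, every prior in the class fails for some mixture of two normals. For $\beta\le-1$, minimaxity fails for every sampling mixture after a change of scale. This gives counterexamples to the two minimaxity theorems of Fourdrinier, Kortbi and Strawderman [J. Multivariate Anal. 99 (2008) 74–93] in the proper Bayes case.

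*AMS subject classification:* primary 62C20; 62C10

*Keywords:* Minimax estimators; Generalized Bayes estimators; Variance mixtures; Monotone likelihood ratio

## 1. Introduction

This paper determines how far monotone likelihood ratio conditions on a prior can guarantee minimaxity when the data follow an arbitrary variance mixture of normal distributions. For normal data, Strawderman [11] found proper Bayes minimax estimators when $p\ge5$. Stein [10] related minimaxity to superharmonicity, and Fourdrinier et al. [7] built large classes of priors on that relation.

For a mixture with random variance $V$, the classical criteria are due to Strawderman [12] and Berger [1]; see the survey [2]. Maruyama [8] applied them to a parametric family of priors. Fourdrinier, Kortbi and Strawderman [4] considered general prior mixing functions $h$ of order $t^\beta$ at infinity. They assumed that both $h$ and the density of $V$ have monotone likelihood ratio as scale families. Under some regularity conditions, their Theorem 3.1 asserts minimaxity when
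$$\beta\ge-(p-2)\left[\frac{E[V^{1-p/2}]}{E[V]\,E[V^{-p/2}]}-\frac12\right].\tag{1.1}$$
Their Theorem 3.2 replaces the moment ratio by $1/(E[V]E[V^{-1}])$ under a further likelihood ratio assumption.

Harmonic, superharmonic and power priors were later studied for spherically symmetric distributions in [9], [6] and [5]. The minimaxity results of these papers also restrict the sampling distribution. Maruyama and Takemura [9] expressed the belief that the harmonic prior works for a broad class of distributions.

We keep the likelihood ratio assumption on the prior and ask only that $E[V]<\infty$. Theorem 3.1 below shows that $\beta\ge0$ is then sufficient. Our main result, Theorem 3.2, shows that in high dimension the range extends a little past the harmonic prior and stops at $-(1+o(1))/\sqrt{2p\log p}$. To this order the boundary is the same for all priors in the class.

Theorem 3.1 also shows that, for $\beta\le-1$, no condition that is invariant under rescaling of $V$ can be both satisfiable and sufficient. Since (1.1) is invariant, the result of [4] needs a correction. We give counterexamples and identify the step that fails.

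The criteria of [1,12] bound the shrinkage function by a constant involving inverse moments of $V$. We use instead a bound that varies with the observation, and compare independent copies of $V$ through the heat semigroup. The posterior variables are those of [4], and the use of covariance inequalities in $V$ goes back to [12].

Section 2 sets out the model and the Bayes estimators. The theorems are in Section 3, the examples in Section 4 and some final remarks in Section 5. The proofs of the technical lemmas are in the Appendix.

## 2. Expression of the Bayes estimators and of their risk

Let $p\ge3$ and $n=p-2$. We observe $X=\theta+\sqrt V N$, where $N\sim N_p(0,I)$ and $V>0$ are independent. The distribution $G$ of $V$ is known and $E[V]<\infty$. Under the loss $\|\delta-\theta\|^2$, the estimator $X$ is minimax with constant risk $pE[V]$.

The prior is $\int_0^\infty N_p(0,tI)\,h(t)\,dt$. We write $h\in\mathcal H_p$ if $h$ is positive and continuously differentiable on $(0,\infty)$, $\int_0^1h<\infty$, and
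$$\varphi(t)=\frac{th'(t)}{h(t)}\ \text{ is non-increasing},\qquad \beta=\lim_{t\to\infty}\varphi(t)\in[-\infty,\,p/2-1).$$
Monotonicity of $\varphi$ is the monotone likelihood ratio property of [4,8]. We call $\beta$ the tail exponent. The choice $h(t)=t^\beta$ gives the prior $\|\theta\|^{2\beta-n}$.

Let $T$ be the prior variance, and put
$$w=\|x\|^2>0,\qquad Z=V+T,\qquad \lambda=V/Z,\qquad \xi=w/Z.$$
The posterior distribution of $(V,Z)$ is proportional to
$$z^{-p/2}e^{-w/2z}\,h(z-v)\,dz\,dG(v),\qquad z>v.\tag{2.1}$$
Locally uniformly in $w>0$, we have $z^{-p/2}e^{-w/2z}\le C(1+t)^{-p/2}$ with $t=z-v$. This bound justifies the differentiations and limits under the integral sign below. If $E_w$ denotes expectation under (2.1), the (generalized) Bayes estimator is
$$\delta_h(x)=\Big(1-\frac{r(w)}w\Big)x,\qquad r(w)=wE_w[\lambda]=E_w[V\xi].\tag{2.2}$$
It depends on $G$. We call $h$ **universally minimax** if, for every $G$ with finite mean, the corresponding $\delta_h$ is minimax.

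Write $E_{v,w}$ for the conditional expectation given $V=v$, and $m=E_{v,w}[\xi]$. A superscript $+$ means that $p$ is replaced by $p+2$. This amounts to weighting the conditional distribution by $\xi$, so that $\operatorname{Var}_{v,w}(\xi)=m(m^+-m)$. Differentiation gives
$$2w\,(r/w)'=-\operatorname{Cov}_w(\lambda,\xi),\tag{2.3}$$
and, after conditioning on $V$,
$$2wr'=E_w\big[Vm\,(2-m^++m)\big]-\operatorname{Cov}_w(Vm,m).\tag{2.4}$$

We identify functions of $w$ with radial functions of $x$, and set $P_vf(x)=E[f(x+\sqrt vN)]$. Thus $P_vP_d=P_{v+d}$. If $m$ is bounded, (2.3) shows that $\delta_h$ is Lipschitz. Stein's identity [10], applied given $V$, then yields
$$R(\theta,\delta_h)-pE[V]=E\Big[P_V\Big(\frac{r^2}w\Big)(\theta)-2V\,P_V\Big(\frac{nr}w+2r'\Big)(\theta)\Big].\tag{2.5}$$

When $\beta<0$, the function $r$ need not be monotone, and we compare it with a function that is. Suppose that $\beta\ge-\varepsilon$, where $0\le\varepsilon\le1/4$. Factor $h=h_1h_2$, with
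$$\frac{th_1'}{h_1}=\varphi_1=\max(\varphi,0),\qquad \frac{th_2'}{h_2}=\varphi_2=\min(\varphi,0)\in[-\varepsilon,0].$$
Extended by zero to $(-\infty,0]$, the function $h_1$ is non-decreasing and log-concave. A tilde will indicate that (2.1) is replaced by
$$z^{-p/2}e^{-w/2z}\,h_2(z)\,h_1(z-v)\,dz\,dG(v).\tag{2.6}$$
Let $\tilde K(v,w)$ be the integral in $z$ of (2.6), and put $\psi(w)=\tilde r(w)/w=\tilde E_w[\lambda]$. Identities (2.3) and (2.4) also hold with tildes. The density of (2.1) with respect to (2.6) is
$$\omega=\frac{h_2(Z-V)}{h_2(Z)},\qquad 1\le\omega\le(1-\lambda)^{-\varepsilon}.\tag{2.7}$$
In particular, the two distributions coincide when $\beta\ge0$.

## 3. Universally minimax priors

Throughout, $V'$ and $V''$ are independent copies of $V$. The first lemma is the means by which we compare the two terms of (2.5).

**Lemma 3.1.** *Let $\psi$ and $\mu$ be bounded functions on $\mathbb R^p$ with $0\le n\psi\le\mu$. Let $b_v(x)\ge0$ be measurable, with $b_0=0$. Assume that, for $v,d\ge0$ and $x\ne0$,*
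$$b_{v+d}\le b_d+\tfrac32nv,\qquad \psi\,b_d\le2d\,P_d\mu.\tag{3.1}$$
*Put $B=E[b_V]+\frac1{11}E[b_{V\wedge V'}]$. Then, for every $\theta$,*
$$E[P_V(\psi B)(\theta)]\le2E[V\,P_V\mu(\theta)].$$

**Proof.** Let $D(v)=P_v\mu(\theta)$ and $H(v,v')=P_v(\psi b_{v'})(\theta)$. If $v'\le v$, use $b_{v'}\le\frac32nv'$. If $v'>v$, use both parts of (3.1) with $d=v'-v$, and then $P_vP_d=P_{v'}$. In either case
$$H(v,v')\le\tfrac32(v\wedge v')D(v)+2(v'-v)_+D(v').$$
Let $\Sigma=E[(V\wedge V')D(V)]$, which is finite. Since $(v'-v)_+=v'-v\wedge v'$, symmetry gives
$$E[H(V,V')]\le2E[VD(V)]-\tfrac12\Sigma.$$
Since $D(V'\wedge V'')\le D(V')+D(V'')$, we also have
$$E[H(V,V'\wedge V'')]\le\tfrac32\Sigma+4\Sigma=\tfrac{11}2\Sigma.$$
Adding $1/11$ of this inequality to the previous one proves the lemma. □

The next two lemmas supply the required monotonicity and a first choice of $b_v$. They, and all later lemmas, are proved in the Appendix.

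**Lemma 3.2.** *Let $h\in\mathcal H_p$ with $\beta\ge-\varepsilon$, where $0\le\varepsilon\le1/4$, and put $k=n+2\varepsilon$.*

(a) *Under $\tilde E_{v,w}$, $\xi$ is stochastically smaller than $\chi^2_k$ conditioned on $\chi^2_k<w/v$. In particular, $\tilde m\le k$.*

(b) *Under both $E_{v,w}$ and $\tilde E_{v,w}$, $\lambda$ is stochastically non-decreasing in $v$. The functions $\tilde K$ and $\tilde m$ are non-increasing in $v$.*

(c) *$\tilde m^+-\tilde m\le2$.*

(d) *For every $G$, $w\psi(w)$ is non-decreasing and $w^{-p/2}\psi(w)$ is non-increasing.*

**Lemma 3.3.** *Let $r$ be non-decreasing with a bounded continuous derivative, and $0\le r(w)\le w$. Then, for $v>0$ and $w=\|x\|^2>0$,*
$$\frac{r(w)}w\,E[\min(v\chi^2_n,w)]\le2v\,P_v\Big(\frac{nr}w+2r'\Big)(x).$$

We can now settle two ranges of $\beta$ in every dimension.

**Theorem 3.1.** *Let $p\ge3$ and $h\in\mathcal H_p$.*

(a) *If $\beta\ge0$, then $h$ is universally minimax.*

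(b) *If $\beta\le-1$, let $V>0$ be any variable with finite mean and take $cV$ as the sampling variance. The ratio of the maximum risk of $\delta_h$ to the minimax risk tends to infinity as $c\to\infty$.*

**Proof.** (a) Take $\varepsilon=0$, so that $r=\tilde r$. By Lemma 3.2(d), $0\le r'\le p/2+1$. Put $b_v(w)=E[\min(v\chi^2_n,w)]$. By Lemma 3.2(a),
$$v\tilde m\le E[v\chi^2_n\mid v\chi^2_n<w]\le b_v(w).$$
By Lemma 3.2(b), $v\tilde m$ is non-decreasing and $\tilde K$ is non-increasing in $v$. The covariance inequality therefore gives
$$r(w)=\frac{E[V\tilde m\tilde K]}{E[\tilde K]}\le E[b_V(w)].$$
Now $b_{v+d}\le b_d+nv$, and Lemma 3.3 gives the second part of (3.1) with $\mu=nr/w+2r'$. As $r^2/w\le\psi B$, Lemma 3.1 shows that (2.5) is non-positive.

(b) By a change of scale, we may keep $V$ fixed and replace $h(t)$ by
$$h_c(t)=h(ct)\Big/\int_0^1h(cu)\,du .$$
For $0<u<1$ we have $h(cu)/h(c)\to u^\beta$. Hence $\int_0^1h(cu)\,du/h(c)\to\infty$ by Fatou's lemma. Fix $t_0\in(0,1)$. Since $h$ is eventually decreasing, for large $c$,
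$$\sup_{t\ge t_0}h_c(t)\le\frac{h(ct_0)}{t_0\int_0^1h(ct_0u)\,du}\longrightarrow0.$$
Also $\int_0^1h_c=1$. The bound following (2.1) now shows that the numerator and the denominator of $E_w[\lambda]$ both converge to $E[V^{-p/2}e^{-w/2V}]>0$. Thus $\delta_{h_c}(x)\to0$ for every $x\ne0$. Since $\|\delta_{h_c}(x)\|\le\|x\|$, the risk at $\theta$ tends to $\|\theta\|^2$, and $\theta$ is arbitrary. □

We turn to the boundary, which lies between these two ranges. Put
$$\varepsilon_p=\frac1{\sqrt{2p\log p}},\qquad \eta=\varepsilon_p\log p=\sqrt{\frac{\log p}{2p}}.$$
Note that $\varepsilon_p$ and $p^{-1/2}$ are both $o(\eta)$.

For the next three lemmas, fix $0<a<a_1<a_2<1$, and let $h\in\mathcal H_p$ satisfy $\beta\ge-\varepsilon$ with $\varepsilon=a\varepsilon_p$. Define
$$y_*=1-2a_2\eta,\qquad b_v(w)=(1+a_1\eta)\min(nv,\,y_*w),\qquad S(w)=\tilde E_w[\lambda(1-\lambda)^{-2\varepsilon}],$$
and let $B$ be as in Lemma 3.1. The symbols $O$ and $o$ refer to $p\to\infty$. They, and the phrase "for large $p$", are uniform in $h$, $G$, $v$ and $w$.

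**Lemma 3.4.** *For large $p$, the function $m$ is bounded, and*
$$\frac{r^2}w\le\psi\,wS,\qquad \frac{nr}w+2r'\ge(1-o(\eta))\,n\psi.$$

**Lemma 3.5.** *We have $wS(w)\le\{1-(a_1-a)\eta+o(\eta)\}\,B(w)$.*

**Lemma 3.6.** *For large $p$, $\psi\,b_v\le2v\,P_v(n\psi)$ for all $v>0$.*

The matching lower bound rests on the following inequality.

**Lemma 3.7.** *Fix $a>1$. For $\varepsilon\in[a\varepsilon_p,1)$, put $k=n+2\varepsilon$ and*
$$\ell(w)=E\big[\chi^2_k\,(1-\chi^2_k/w)^{-\varepsilon};\ \chi^2_k<w\big].$$
*Let $\tau=\|\theta\|^2=p(1+2\eta)$ and $W=\|\theta+N\|^2$. Then $\ell(w)/w$ is bounded in $w$. Moreover, for $p$ larger than a constant depending only on $a$,*
$$\frac{\ell(\tau)^2}\tau>2E\Big[N\cdot(\theta+N)\,\frac{\ell(W)}W\Big].\tag{3.2}$$

**Theorem 3.2.** *For each positive $a\ne1$ there is $p_0(a)$ such that the following holds for all $p\ge p_0(a)$ and all $h\in\mathcal H_p$.*

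(a) *If $a<1$ and $\beta\ge-a/\sqrt{2p\log p}$, then $h$ is universally minimax.*

(b) *If $a>1$ and $\beta\le-a/\sqrt{2p\log p}$, then $\delta_h$ fails to be minimax for some $G$ supported on two points of $(0,\infty)$.*

**Proof.** (a) By Lemma 3.6, condition (3.1) holds with $\mu=n\psi$ for large $p$. Lemmas 3.4, 3.5 and 3.1 then bound the right-hand side of (2.5) by
$$\{-(a_1-a)\eta+o(\eta)\}\cdot2E[V\,P_V(n\psi)(\theta)].$$
This is non-positive for large $p$.

(b) Theorem 3.1(b) covers $\beta\le-1$, so let $\varepsilon=-\beta\in[a\varepsilon_p,1)$. First take $h(t)=t^{-\varepsilon}$, and allow $V$ to equal $1$ with probability $q$ and $0$ otherwise. The substitution $\xi=w/z$ in (2.1) gives
$$r(w)=\frac{q\,\ell(w)}{1-q+qE[(1-\chi^2_k/w)^{-\varepsilon};\ \chi^2_k<w]}.$$
At the point $\theta$ of Lemma 3.7, the risk of (2.2) minus $pE[V]$ equals
$$(1-q)\frac{r(\tau)^2}\tau+qE\Big[\frac{r(W)^2}W-2N\cdot(\theta+N)\frac{r(W)}W\Big].\tag{3.3}$$
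Divide by $q^2$ and let $q\to0$. By dominated convergence, the limit is the difference of the two sides of (3.2). We may therefore fix $q$ such that (3.3) is positive.

Next move the atom at $0$ to a point $v>0$. As $v\to0$, the function $r$ converges locally uniformly on $(0,\infty)$, and $0\le r(w)\le w$. The risk difference at $\theta$ thus remains positive for some $v>0$, which we fix.

Finally, let $h\in\mathcal H_p$ be arbitrary with tail exponent $-\varepsilon$. As $c\to\infty$, $h(ct)/h(c)$ converges to $t^{-\varepsilon}$ and is eventually bounded by $\max(t^{-\varepsilon},1)$. The Bayes estimators converge pointwise, and so their risks at $\theta$ converge. Hence $h(c\,\cdot)$ does not give a minimax estimator when $c$ is large. Equivalently, $\delta_h$ is not minimax when the sampling variance takes the values $cv$ and $c$ with probabilities $1-q$ and $q$. □

**Comment (the constant).** The example in (b) is a rare contamination by a much larger variance. Informally, near $\|\theta\|^2=p(1+2\eta)$ the harmonic prior has a relative margin of only $\eta$ between the two terms of (2.5). At that point the prior variance attached to a contaminated observation is of order $p^{-1/2+o(1)}$. The factor $t^{-\varepsilon}$ therefore multiplies the squared shrinkage by about $p^\varepsilon$. The margin is used up when $\varepsilon\log p=\eta$.

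## 4. Examples

**Example 4.1.** *Power and related priors.* Theorems 3.1(a) and 3.2 apply to $\|\theta\|^{-k}$, $0<k<p$. This prior is universally minimax for $k\le p-2$, and the critical power is
$$k=p-2+(1+o(1))\sqrt{\frac2{p\log p}}.$$
The same boundary for $\beta$ holds, whatever the scale $s>0$, for the generalized Student priors $h(t)=t^\beta e^{-s/t}$. It also holds for the rescaled Maruyama priors $h(t)=t^\nu(1+t/s)^{\beta-\nu}$, with $\nu\ge\beta$ and $\nu>-1$. An exact power tail is not needed: $h(t)=\log(1+t)$ belongs to $\mathcal H_p$ with $\beta=0$.

**Example 4.2.** *Student and Laplace sampling.* For a Student distribution with three degrees of freedom and $p=10$, condition (1.1) reads $\beta\ge36/11$. The second bound of [4], available there for pure powers, reads $\beta\ge4/3$. For exponential $V$, the inverse moments in both conditions are infinite. Theorem 3.1(a) covers all $\beta\ge0$ in both models.

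The gain matters because the admissibility results of [9] concern, essentially, the range $\beta\le0$. They require moment and regularity conditions of their own.

**Example 4.3.** *Counterexamples to Theorems 3.1 and 3.2 of [4].* Take $p=6$.

(1) Let the sampling distribution be Student with 44 degrees of freedom, and let $h(t)=t^{-3/2}e^{-s/t}$, a multivariate Cauchy prior. The moment ratio in (1.1) is $7/8$, so (1.1) holds with $\beta=-3/2$. The remaining hypotheses of Theorem 3.1 of [4] hold for every $s>0$, as checked in Example 4.1 of that paper. By our Theorem 3.1(b) and a change of scale, the maximum risk tends to infinity as $s\to0$.

(2) Let $V$ be gamma with shape and rate both equal to $j$, and let $h(t)=(1+2jt/3)^{-3/2}$. For $j\ge24$, this pair meets all the conditions of Theorem 3.2 of [4]; see Example 4.2 there, with $\mu=3/2$, $\nu=0$ and $\mu/\sigma=j$. As $j\to\infty$, $V\to1$ in probability and the normalized $h$ converges weakly to the point mass at $0$. Hence $r(w)/w\to1$ locally uniformly, and the risk at $\theta$ tends to $\|\theta\|^2$. The minimax risk is $6$ for every $j$, so minimaxity fails for large $j$.

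The gap is in the proof of Lemma 3.1 of [4]. The FKG inequality is applied there to a function that is $\varphi(1/t)/(1-\lambda)$ in our notation. This function is non-decreasing in $\lambda$ only where $\varphi\ge0$. The argument therefore requires $\beta\ge0$.

## 5. Conclusions

For priors in $\mathcal H_p$ with $\beta\ge0$, finite variance is the only condition needed on the sampling mixture. As $p\to\infty$, this remains true down to $\beta=-(1+o(1))/\sqrt{2p\log p}$ and no further.

Theorem 3.2 is asymptotic, and we have not computed $p_0(a)$ or the boundary in a given small dimension. For a particular $G$, the minimax range of $\beta$ can be wider than the universal one. Proper priors are not excluded either, as the normal case shows [7,11]. By Theorem 3.1(b), however, a valid condition for them must involve the scale of the prior relative to that of the data.

## Appendix A

We use repeatedly that a monotone ratio of densities implies stochastic order. Let $f_j(x)$ be $x$ times the $\chi^2_j$ density. By Stirling's formula, uniformly in $x>-1$ as $j\to\infty$,
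$$f_j(j(1+x))=(1+o(1))\sqrt{\frac j{4\pi}}\,\exp\Big\{-\frac j2\big(x-\log(1+x)\big)\Big\}.\tag{A.1}$$

**Proof of Lemma 3.2.** Put $H(z)=h_2(z)h_1(z-v)$. Under $\tilde E_{v,w}$, the density of $\xi$ is proportional to
$$\xi^{n/2-1}e^{-\xi/2}H(w/\xi),\qquad0<\xi<w/v.\tag{A.2}$$

(a) This follows from (A.2), because $z^\varepsilon H(z)$ is non-decreasing.

(b) Under $\tilde E_{v,w}$, the density of $\lambda$ is proportional to
$$\lambda^{n/2-1}e^{-w\lambda/2v}\,h_2(v/\lambda)\,h_1(v(1-\lambda)/\lambda),\qquad0<\lambda<1.$$
Applying $v\,\partial/\partial v$ to its logarithm gives
$$\frac{w\lambda}{2v}+\varphi_2(v/\lambda)+\varphi_1(v(1-\lambda)/\lambda),$$
which is non-decreasing in $\lambda$. Under $E_{v,w}$, the last two terms are replaced by $\varphi(v(1-\lambda)/\lambda)$, with the same conclusion. This proves the first assertion.

The function $\tilde K$ is non-increasing in $v$ because $h_1$ is non-decreasing. For $v<v'$, log-concavity makes $h_1(z-v')/h_1(z-v)$ non-decreasing in $z>v$. Thus $Z$ increases stochastically with $v$, and $\tilde m$ is non-increasing.

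(c) On $z>v$, the function
$$\frac{zH'(z)}{H(z)}=\varphi_2(z)+\frac z{z-v}\,\varphi_1(z-v)$$
is non-increasing. Hence $\log H$ is concave in $\log z$, and the family (A.2) has non-decreasing likelihood ratio in $w$. Therefore
$$0\le2w\,\partial\tilde m/\partial w=\tilde m(2-\tilde m^++\tilde m).$$

(d) Consider (2.4) with tildes. The first term is non-negative by (c). The covariance is non-positive by (b), since $v\tilde m=w\tilde E_{v,w}[\lambda]$. Thus $\tilde r'\ge0$. By (2.3) and (a), $2w\psi'\le\psi\tilde E_w[\xi]\le p\psi$. □

**Proof of Lemma 3.3.** By scaling, take $v=1$. Let $\tau=\|x\|^2$ and $W=\|x+N\|^2$. Then $W$ is distributed as $\chi^2_{p+2J}$, where $J$ is Poisson with mean $\tau/2$. Put $r_j=E[r(\chi^2_{p+2j})]$. Integration by parts gives
$$E\Big[\frac{nr(W)}W+2r'(W)\,\Big|\,J=j\Big]=r_j-\frac{2j}{n+2j}\,r_{j-1}.$$
We use the identity $E[2JF(J)]=\tau E[F(J+1)]$, the covariance inequality, and then Jensen's inequality as in [3]. They give
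$$
\begin{aligned}
P_1\Big(\frac{nr}w+2r'\Big)(x)&=E\Big[r_J\Big(1-\frac\tau{p+2J}\Big)\Big]\ge E[r(W)]\,E\Big[\frac n{n+2J}\Big]\\
&\ge r(\tau)\Pr(W\ge\tau)\,\frac n{n+\tau}.
\end{aligned}\tag{A.3}
$$

We claim that
$$\Pr(\chi^2_{2+2J}<s\tau)\le s/2,\qquad0<s\le1.\tag{A.4}$$
The left-hand side is $\Pr(J'>J)$, where $J'$ is an independent Poisson variable with mean $s\tau/2$. Let $q_i=\Pr(J'-J=i)$. Then $q_{-i}=s^{-i}q_i$, so that
$$1-\frac2s\Pr(J'>J)=q_0+\sum_{i\ge1}\Big(1+s^{-i}-\frac2s\Big)q_i\ge q_0-\Big(\frac1s-1\Big)q_1+\Big(\frac1s-1\Big)^2q_2.$$
Since $\Pr(J'=j+1)^2\le2\Pr(J'=j)\Pr(J'=j+2)$, the Cauchy–Schwarz inequality gives $q_1^2\le2q_0q_2$. The last quadratic expression is therefore non-negative, which proves (A.4).

Put $\bar b=E[\min(\chi^2_n/\tau,1)]$. Writing $W$ as the sum of independent $\chi^2_n$ and $\chi^2_{2+2J}$ variables, we obtain from (A.4) that $\Pr(W\ge\tau)\ge(1+\bar b)/2$. Also $\bar b\le n/\tau$, so $n/(n+\tau)\ge\bar b/(1+\bar b)$. Thus (A.3) is at least $r(\tau)\bar b/2$, as required. □

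**Proof of Lemma 3.4.** By (2.7) and the Cauchy–Schwarz inequality,
$$(r/w)^2\le(\tilde E_w[\lambda\omega])^2\le\psi S.$$
This is the first inequality.

Next, $(1-\lambda)(\omega-1)\le(1-\lambda)^{1-\varepsilon}-(1-\lambda)\le\varepsilon$. With $\alpha=\tilde E_w[\lambda(\omega-1)]\ge0$, and since $\psi\le1$, it follows that
$$\frac rw=\frac{\psi+\alpha}{\tilde E_w[\omega]}\ge\frac{\psi+\alpha}{1+\varepsilon+\alpha}\ge\frac\psi{1+\varepsilon}.\tag{A.5}$$

It remains to bound $r'$. Apply Lemma 3.2(a) in dimensions $p$ and $p+2$. Under both $\tilde E_{v,w}$ and $\tilde E^+_{v,w}$, the variable $\lambda$ is stochastically smaller than a Beta$(k/2+1,1)$ variable. Hence $\Pr(1-\lambda\le x)\le px$, that is,
$$(1-\lambda)^{-1}\ \text{ is stochastically smaller than }\ p/U,\tag{A.6}$$
where $U$ is uniform on $(0,1)$. By (2.7), the $L^2$ norm of $\omega-1$ under these two distributions is at most that of $(p/U)^\varepsilon-1$, which is $O(\varepsilon\log p)=O(\eta)$.

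By Lemma 3.2(a) and (c), again in both dimensions, the variance of $\xi$ under each of them is at most $2(p+1)$. Now
$$m-\tilde m=\widetilde{\operatorname{Cov}}_{v,w}(\xi,\omega)\big/\tilde E_{v,w}[\omega],$$
and likewise with the superscript $+$. Therefore
$$|m-\tilde m|\le\zeta,\qquad|m^+-\tilde m^+|\le\zeta,\qquad\text{where }\ \zeta=O(\eta\sqrt p).$$
In particular $m$ is bounded, and the first term of (2.4) is at least $-2\zeta r$. By Lemma 3.2(b), $\operatorname{Cov}_w(Vm,\tilde m)\le0$, so $\operatorname{Cov}_w(Vm,m)\le2\zeta r$. Thus $2wr'\ge-4\zeta r$, and (A.5) gives
$$\frac{nr}w+2r'\ge\frac{n-4\zeta}{1+\varepsilon}\,\psi=(1-o(\eta))\,n\psi.\qquad\square$$

**Proof of Lemma 3.5.** Fix $w$. Write $y=nv/w$, $Y=nV/w$, $Y'=nV'/w$, and
$$M=E[\min(Y,y_*)],\qquad M_2=E[\min(Y,Y',y_*)].$$
Since $B/w=(1+a_1\eta)(M+M_2/11)$, it suffices to prove that
$$S\le AM+18\eta M_2,\qquad\text{where }\ 1\le A=1+a\eta+o(\eta).\tag{A.7}$$

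*Step 1: conditional bounds.* Let $\bar\lambda(v)=\tilde E_{v,w}[\lambda]$, which is at most $\min(ky/n,1)$, and let
$$\sigma(v)=\tilde E_{v,w}[\lambda(1-\lambda)^{-2\varepsilon}]=\bar\lambda(v)\,\tilde E^+_{v,w}[(1-\lambda)^{-2\varepsilon}].$$
Then $S=E[\sigma\tilde K]/E[\tilde K]$, and $\sigma$ is non-decreasing by Lemma 3.2(b). By (A.6), the last factor of $\sigma$ is at most $p^{2\varepsilon}/(1-2\varepsilon)=1+2a\eta+o(\eta)$. Hence, for large $p$,
$$\sigma\le\bar\lambda+3\eta,\qquad\sigma\le(1+3\eta)\min(y,1).\tag{A.8}$$

For $y\le1$ we can do better. The conditioning event $\chi^2_{k+2}<n/y$ in Lemma 3.2(a), applied in dimension $p+2$, has probability at least $1/3$ for large $p$. By (A.1), under $\tilde E^+_{v,w}$ and for $x\le1/2$,
$$\Pr(1-\lambda\le x)\le3\,(\sup f_{k+2})\log\frac1{1-x}\le2\sqrt p\,x.$$
The bound $2\sqrt p\,x$ is trivial for $x>1/2$. So $p$ may be replaced by $2\sqrt p$ in (A.6), and
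$$\sigma\le Ay\quad\text{for }y\le1,\qquad A=\frac kn\,\frac{(4p)^\varepsilon}{1-2\varepsilon}=1+a\eta+o(\eta).\tag{A.9}$$

*Step 2: loss of posterior weight for $y>y_*$.* Let $v_0=w/(2n)$ and
$$\kappa(v)=\min\{1,\ \tilde K(v,w)/\tilde K(v_0,w)\}.$$
We show that, for large $p$,
$$\kappa\bar\lambda\le1-10\eta\qquad\text{whenever }y>y_*.\tag{A.10}$$
For such $y$ we have $v_0\le3v/5$. With $g(z)=z^{-p/2}e^{-w/2z}h_2(z)$,
$$\kappa\bar\lambda=\frac{\int_v^\infty(v/z)\,g(z)\,h_1(z-v)\,dz}{\int_{v_0}^\infty g(z)\,h_1(z-v_0)\,dz}.$$
For $z>6v/5$, the ratio of the integrands is at most $5/6$. For $z\le6v/5$ we have $h_1(z-v)\le h_1(v/5)$, and for $z\ge4v/5$ we have $h_1(z-v_0)\ge h_1(v/5)$. Consequently
$$\kappa\bar\lambda\le\max\Big\{\frac56,\ \int_v^{6v/5}g\Big/\int_{4v/5}^{6v/5}g\Big\}.$$

Since $h_2$ is non-increasing, deleting it from $g$ can only increase the last ratio. That ratio is therefore at most $F(c)/F(5c/4)$, where $F$ is the $\chi^2_n$ distribution function and $c=n/y$. The density of $\log\chi^2_n$ is log-concave, and hence so is its distribution function. It follows that $F(c)/F(5c/4)$ is non-decreasing in $c$. With $c_*=n/y_*$, it is thus at most
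$$1-\Pr(c_*<\chi^2_n<5c_*/4).$$
Integrating the density given by (A.1) over $[c_*,c_*+\sqrt p]$ shows that this probability is at least $p^{-a_2^2/2-o(1)}$. Because $a_2<1$, this exceeds $10\eta$ for large $p$. This proves (A.10).

*Step 3: the case $S\le1/2$.* The function $\tilde K/\kappa$ is non-increasing in $v$ and $\sigma$ is non-decreasing. The covariance inequality gives $S\le E[\kappa\sigma]/E[\kappa]$, and therefore
$$S\le E[\kappa\sigma+(1-\kappa)S]\le E\big[\kappa\sigma+\tfrac12(1-\kappa)\big].$$
If $y\le y_*$, the last integrand is at most $Ay$, by (A.9) and because $\kappa=1$ for $y\le1/2$. If $y>y_*$, then (A.8), (A.10) and $\bar\lambda\le1$ bound it by
$$\tfrac12(1+\kappa\bar\lambda)+3\eta\le1-2\eta\le y_*.$$
Hence $S\le AM$.

*Step 4: the case $S>1/2$.* The covariance inequality and (A.8) give
$$S\le E[\sigma]\le(1+3\eta)M/y_*\le(1+6\eta)M.$$
Thus $M\ge1/3$ for large $p$, and $S\le M+18\eta M^2$. Finally, $M^2\le M_2$, because the product of two numbers in $[0,1]$ is at most their minimum. So (A.7) holds in this case too. □

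**Proof of Lemma 3.6.** Let $\tau=\|x\|^2$, $y=nv/\tau$, $u=pv/\tau$ and $\rho=\|x+\sqrt vN\|^2/\tau$. By Lemma 3.2(d),
$$P_v\psi(x)\ge\psi(\tau)\,Q,\qquad Q=E[\min(\rho^{p/2},\rho^{-1})].$$
It is enough to show that
$$2yQ\ge(1+a_1\eta)\min(y,y_*).\tag{A.11}$$

Put $d=E[(1-\rho)_+]$. By Bernoulli's inequality,
$$\min(\rho^{p/2},\rho^{-1})\ge\frac1{\max(\rho,1)}-\frac p2(1-\rho)_+ .$$
Since $E[\max(\rho,1)]=1+u+d$, Jensen's inequality gives
$$Q\ge\frac1{1+u+d}-\frac p2\,d.$$
From $t_+\le e^{t-1}$ and the Laplace transform of the non-central chi-square distribution,
$$\frac p2\,d\le e^{-1}E[e^{p(1-\rho)/2}]=e^{-1-pI(u)/2},\qquad I(u)=\log(1+u)-\frac u{1+u}.$$
The function $I$ is positive and increasing on $(0,\infty)$.

If $y\le1/10$, then $Q\ge10/11-e^{-1}-o(1)>0.53$ for large $p$, and (A.11) follows.

If $y>1/10$, use $1+u\le e^{1+I(u)}$ to get $pd/2\le e^{-nI(1/10)/2}/(1+u)$. Hence $Q\ge(1-O(1/p))/(1+y)$. Moreover,
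$$\frac{2y}{1+y}\ge\frac2{1+y_*}\min(y,y_*)\ge(1+a_2\eta)\min(y,y_*).$$
Since $a_2>a_1$, (A.11) again holds for large $p$. □

**Proof of Lemma 3.7.** All estimates below are uniform in $\varepsilon$, and $c$ denotes positive absolute constants. We have
$$\frac{\ell(w)}w=\int_0^1(1-\lambda)^{-\varepsilon}f_k(w\lambda)\,d\lambda\le\frac{\sup f_k}{1-\varepsilon}=\frac{O(\sqrt p)}{1-\varepsilon}.\tag{A.12}$$
Put $C=N\cdot(\theta+N)$. The variables $C$ and $W$ have means $p$ and $p+\tau$, and variances $O(p)$.

Suppose first that $1-\varepsilon<1/p$. By (A.1), $f_k(\tau\lambda)\ge c$ for $1-1/p\le\lambda\le1$. Integrating over this interval gives $\ell(\tau)^2/\tau\ge cp/(1-\varepsilon)^2$. By (A.12), the right-hand side of (3.2) is $O(p^{3/2})/(1-\varepsilon)$, which is smaller for large $p$.

Suppose now that $1-\varepsilon\ge1/p$. Write
$$\ell(\tau)=kE\big[(1-\chi^2_{k+2}/\tau)^{-\varepsilon};\ \chi^2_{k+2}<\tau\big].$$
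Chernoff's bound gives
$$\Pr\big(|\chi^2_{k+2}/p-1|\ge2\eta\big)\le2e^{-p\eta^2+o(1)}=O(p^{-1/2}).$$
Outside this event, $0<1-\chi^2_{k+2}/\tau<4\eta$. Therefore
$$\ell(\tau)^2/\tau\ge p\,(4\eta)^{-2\varepsilon}\,(1-2\eta-o(\eta)).\tag{A.13}$$

For $w\ge1.8p$, split the integral in (A.12) at $\lambda=3/4$. By (A.1),
$$\ell(w)\le4^\varepsilon k+p\sup_{x\ge1.35p}\tfrac43\,xf_k(x)\le4^\varepsilon p+o(1).$$
Also,
$$E\Big[\frac{|C|}W;\ W\ge1.8p\Big]\le\frac p{p+\tau}+\frac1{1.8p}\,E\Big|C-\frac{pW}{p+\tau}\Big|=\frac1{2(1+\eta)}+O(p^{-1/2}).$$
Since $E[W]>2p$, Chernoff's bound gives $\Pr(W<1.8p)\le e^{-cp}$. By (A.12) and the Cauchy–Schwarz inequality, this event contributes $o(1)$ to (3.2). Hence
$$2E[C\,\ell(W)/W]\le p\,4^\varepsilon\,(1-\eta+o(\eta)).\tag{A.14}$$

Finally, $\varepsilon\ge a\varepsilon_p$ and $\log\{1/(64\eta^2)\}=(1-o(1))\log p$. The ratio of the bounds in (A.13) and (A.14) is therefore
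$$(64\eta^2)^{-\varepsilon}(1-\eta-o(\eta))\ge1+(a-1)\eta-o(\eta).$$
This exceeds $1$ for large $p$, which proves (3.2). □
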